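# An asymptotically exact correction to the mean-field decay rate of epidemics over activity-driven networks, below and near the threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine to leading order how far the decay rate $\alpha$ of the activity-driven adaptive SIS model lies below its mean-field upper bound $\rho$. The model has $n$ nodes, activity rates $a=(a_i)$, $m$ links per activation, infection rate $\beta$, and recovery rate $\delta$. We assume that the adaptation factors, the acceptance rates, and $1-\delta$ are bounded away from zero, that $\tau=\|a\|_3^3/\|a\|_2^3+\beta m/\sqrt n$ tends to zero, and that $\rho\le 1+O(\delta\tau)$. We then obtain $\rho-\alpha$, up to a factor $1+o(1)$, from one $n\times n$ linear matrix equation and one universal function of a single variable. The same formula holds in the subcritical regime and across the critical window. For bounded $\beta m$ and bounded heterogeneity, and away from the threshold, it gives $\alpha$ with error $O(n^{-2})$.

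## 1. Introduction

The speed at which an infection disappears is a basic measure of the success of a containment policy. It depends both on how contacts change over time and on how individuals react to infection. The activity-driven network [1] is a tractable model of changing contacts. It has been used to study behavioral responses [2], large-population dynamics [3], and concurrency [4].

Ogura, Preciado, and Masuda [5] added social distancing to the susceptible-infected-susceptible (SIS) process on this network. The decay rate $\alpha$ of their model is an eigenvalue of a $2^n\times2^n$ matrix, and their main theorem [5, Theorem 3.3] bounds it through a $2\times2$ matrix. Hota and Gupta [6] observed that the derivation needs a correction when acceptance rates differ between nodes. They proved a bound $\alpha\le\rho$ that holds in general and is at least as strong as that of [5] when the acceptance rates are equal. Both results are one-sided, and neither says how much the linearization loses.

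In this paper, we replace the inequality by an asymptotic identity $\alpha=\rho-(1+o(1))\mathcal E$ with an explicit $\mathcal E>0$. This gives a smaller upper bound and a matching lower bound. The result needs three hypotheses:

- the adaptation factors, the acceptance rates, and $1-\delta$ are bounded below;
- the model is subcritical or lies in the critical window;
- $\tau=\|a\|_3^3/\|a\|_2^3+\beta m/\sqrt n$ tends to zero.

The activity rates are otherwise arbitrary, and all parameters may vary with $n$. At the threshold $\rho=1$, where the earlier bounds give no information, we obtain $1-\alpha$ with its leading constant. For power-law activity rates with exponent between 3 and 4, its order is not the usual $\delta/\sqrt n$.

Our work is related to two other lines of research. For static networks, second-order closures [7, 8] improve the first-order bound by tracking pairs of nodes, and they give one-sided estimates. We also use pair correlations, but we control the remainder on both sides. For homogeneous populations, the transition region and extinction times are studied in [9, 10, 11]. The critical scaling limit there is the logistic Feller diffusion [10, 12], whose spectral theory is developed in [13], and a one-dimensional limit for a model with dynamic partnerships is obtained in [14]. Our universal function is the principal eigenvalue of this known diffusion. We also use Harris's graphical construction [15] and the perturbed test function method (see [16]).

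This paper is organized as follows. Section 2 recalls the model, and Section 3 states the main theorem. Section 4 estimates one step of the dynamics. Sections 5 and 6 treat the subcritical regime and the critical window. Section 7 gives examples.

## 2. Problem setting

### 2.1. Activity-driven A-SIS model

The nodes are $1,\dots,n$, where $n\ge3$.

**Definition 2.1** ([5]). Let $a_i,\chi_i,\pi_i,\beta,\delta\in(0,1]$, and let $1\le m\le n-1$ be an integer. At each discrete time the following steps take place, with all random choices independent.

1. Node $i$ is activated with probability $a_i$ if it is susceptible and $\chi_ia_i$ if it is infected.
2. Each activated node proposes edges to a uniformly chosen set of $m$ other nodes. A susceptible node accepts every proposal. An infected node $j$ accepts each with probability $\pi_j$. Double edges are merged.
3. Each edge between an infected and a susceptible node transmits with probability $\beta$. Each node that was infected at the start of the step recovers with probability $\delta$. All edges are then removed.

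Let $X_t\in\{0,1\}^n$ indicate the infected nodes, and let $Q$ be the transition operator. The *decay rate* is
$$\alpha=\max_{X_0}\limsup_{t\to\infty}\|E X_t\|_1^{1/t}.$$
It is the spectral radius of $Q$ restricted to the nonzero states. With $\bar\delta=1-\delta$, we have $\bar\delta\le\alpha\le1$.

### 2.2. The mean-field bound

Put $\bar m=m/(n-1)$, $\phi_j=\bar m\chi_ja_j$, and $\psi_{ij}=\bar ma_i\pi_j$. Define
$$A_{ij}=\beta[1-(1-\psi_{ij})(1-\phi_j)]\quad(i\ne j),\qquad A_{ii}=0,\qquad \mathcal F=\bar\delta\,\mathrm{Id}+A .$$
Let $\mu$ be the Perron eigenvalue of $A$, with positive eigenvectors satisfying $Av=\mu v$, $w^\top A=\mu w^\top$, and $w^\top v=1$. The bound of [6, Theorem 3] is
$$\alpha\le\rho:=\bar\delta+\mu .$$
If all $\pi_i$ are equal, the bound of [5] is the spectral radius of $\mathcal F$ plus a nonnegative diagonal matrix, so it is at least $\rho$. We therefore compare $\alpha$ with $\rho$.

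## 3. Decay rate

### 3.1. Definition of the correction

Let $m'=(m-1)/(n-2)$. For distinct indices, put
$$B_{ii'|j}=A_{ij}A_{i'j}+\beta^2\phi_j(m'-\phi_j)(1-\psi_{ij})(1-\psi_{i'j}),$$
$$B_{i|jj'}=A_{ij}A_{ij'}+\beta^2\bar ma_i(m'-\bar ma_i)\pi_j\pi_{j'}(1-\phi_j)(1-\phi_{j'}).$$
The first is the probability that $j$ transmits to both $i$ and $i'$. The second is the probability that both $j$ and $j'$ transmit to $i$. Define symmetric matrices with zero diagonal by
$$\Gamma_{ii'}=\bar\delta(v_iA_{i'i}+v_{i'}A_{ii'})+\sum_{j\ne i,i'}v_jB_{ii'|j},\qquad
\Omega_{jj'}=w_jA_{jj'}+w_{j'}A_{j'j}+\sum_{i\ne j,j'}w_iB_{i|jj'} .$$
The matrix $\Gamma$ describes the creation of infected pairs, and $\Omega$ describes the transmissions that such pairs waste.

For $s>\rho^2$, let $\Psi_s=\sum_{t\ge0}s^{-t-1}(\mathcal F^\top)^t\Omega\mathcal F^t$. This is the unique solution of
$$s\Psi_s-\mathcal F^\top\Psi_s\mathcal F=\Omega .$$
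Writing $\langle\cdot,\cdot\rangle$ for the entrywise inner product, set
$$\mathcal E(s)=\tfrac12\langle\Psi_s,\Gamma\rangle,\qquad \sigma=w^\top\Gamma w,\qquad \omega=v^\top\Omega v,\qquad \epsilon=\tfrac12\sqrt{\sigma\omega},\qquad \theta=\frac{\rho(1-\rho)}{\epsilon}.$$
The quantities $\mathcal E$, $\epsilon$, and $\theta$ do not change under $(v,w)\mapsto(v/c,cw)$.

Finally, for real $\theta$ let $\varpi(z)=\exp(-\theta z-z^2/2)$ and
$$\Lambda(\theta)=\inf_u\frac{\int_0^\infty u'^2\varpi\,dz}{\int_0^\infty u^2z^{-1}\varpi\,dz}.$$
The infimum is over nonzero, compactly supported Lipschitz functions on $[0,\infty)$ with $u(0)=0$. The associated operator is
$$\mathcal L_\theta g=zg''-(\theta z+z^2)g' .$$
The following lemma is proved in Appendix B.

**Lemma 3.1.** *Let $g_\lambda$ be the entire solution of $\mathcal L_\theta g=-\lambda g$ with $g(0)=0$ and $g'(0)=1$.*

*(a) If $\lambda<\Lambda(\theta)$, then $g_\lambda>0$ on $(0,\infty)$. If $\lambda>\Lambda(\theta)$, then $g_\lambda$ has a positive zero.*

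*(b) The function $\Lambda$ is continuous, $\Lambda(\theta)>\theta$, and $1.08<\Lambda(0)<1.13$.*

*(c) For $\theta>0$, we have $2/\theta-8/\theta^3\le\Lambda(\theta)-\theta\le2/\theta$.*

### 3.2. An asymptotic formula

Recall that
$$\tau=\frac{\|a\|_3^3}{\|a\|_2^3}+\frac{\beta m}{\sqrt n}.$$

**Assumption 3.2.** For a fixed $\kappa\in(0,1)$, we have $\chi_i,\pi_i\ge\kappa$ for all $i$, $\bar\delta\ge\kappa$, and $\rho\le1+\delta\tau/\kappa$.

The bounds on $\chi_i$ and $\pi_i$ are a uniform version of the box constraints in [5]. The last condition holds whenever the mean-field bound is nontrivial.

**Theorem 3.3.** *Suppose that Assumption 3.2 holds.*

*(i) Along every sequence of models with $\tau\to0$,*
$$\alpha=\rho-(1+o(1))\,\mathcal E(s_\star),\qquad s_\star=\rho^2+\frac{2\epsilon}{\Lambda(\theta)-\theta}.$$

*(ii) There are $c,C>0$, depending only on $\kappa$, such that if $\rho<1$ and*
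$$\zeta:=\frac{\|a\|_\infty}{\|a\|_2}+\tau+\frac{\mu\tau}{1-\rho}\le c,$$
*then $|\rho-\alpha-\mathcal E(\rho)|\le C\zeta^2\mathcal E(\rho)$.*

*(iii) Along every sequence with $\tau\to0$ and $\theta$ bounded, $1-\alpha=\epsilon(\Lambda(\theta)+o(1))$.*

Since the sequence in (i) is arbitrary, the convergence is uniform over all models satisfying Assumption 3.2. The next three sections prove the theorem.

## 4. One-step estimates

From now on, Assumption 3.2 holds and $\tau$ is sufficiently small. In particular, $\kappa\le\rho\le2$ and $\mu\le2$. The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\kappa$ and on the order $k$ of the moments involved.

### 4.1. The linear dynamics

Put
$$\hat a_i=\frac{a_i}{\|a\|_2},\quad e_i=n^{-1/2}+\hat a_i,\quad\tau_i=e_i+\tau,\quad\eta=\max_i\tau_i,\quad\xi=\sum_ie_i^2\tau_i^2 .$$
Since $n^{-1/2}\le\sum_i\hat a_i^3\le\tau$, we have
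$$\sum_ie_i^2\asymp1,\qquad\sum_ie_i^2\tau_i\asymp\tau,\qquad c\tau^2\le\xi\le C\eta\tau,\qquad\tau\le\eta\le C\tau^{1/3}.\tag{4.1}$$
For a set or tuple $I$ of nodes, $e_I$, $w_I$, $x_I$, and similar symbols denote products over $I$. The exception is $\tau_I=\max_{i\in I}\tau_i$. The next lemma is proved in Appendix A.

**Lemma 4.1.** *We have $\mu\asymp\beta\bar m\sqrt n\|a\|_2$, and we can normalize so that $v_i\asymp w_i\asymp e_i$. Moreover,*
$$A_{ij}\le\beta\bar m(a_i+a_j)\le C\mu e_ie_j,\qquad (A^2)_{ii}\ge c\mu^2e_i^2,$$
$$(\mathcal F^t)_{ij}\le\bar\delta^t1_{i=j}+C\rho^te_ie_j,\qquad|\rho^{-t}(\mathcal F^t)_{ij}-v_iw_j|\le C\exp(-c\mu t)(1_{i=j}+e_ie_j).$$

A *tensor of order $k$* is a function on $k$-tuples of nodes. Let $\mathcal G=(\mathcal F^\top)^{\otimes k}$ act on such tensors. If $|f(I)|\le\tau_Ie_I$ for all $I$, then applying Lemma 4.1 in each coordinate and using (4.1) gives
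$$|\rho^{-kt}\mathcal G^tf(J)-\langle f,v^{\otimes k}\rangle w_J|\le C\exp(-c\mu t)\,\tau_Je_J,\tag{4.2}$$
$$|\mathcal G^tf(J)|\le C\rho^{(k-1)t}(\bar\delta^t\tau_J+\rho^t\tau)e_J .\tag{4.3}$$
Inequality (4.3) also holds with $\mathcal F^{\otimes k}$ in place of $\mathcal G$.

### 4.2. Joint infection probabilities

We construct one step from independent random variables. The set $\mathcal N_j^{\rm inf}$ is a uniform $m$-subset of the other nodes with probability $\chi_ja_j$, and is empty otherwise. The set $\mathcal N_i^{\rm sus}$ is defined in the same way with probability $a_i$. Each ordered pair $(i,j)$ with $i\neq j$ has an acceptance coin with success probability $\pi_j$ and a transmission coin with success probability $\beta$.

For $i\neq j$, let $Z_{ij}$ indicate that the transmission coin succeeds and at least one of the following holds:

- $i\in\mathcal N_j^{\rm inf}$;
- $j\in\mathcal N_i^{\rm sus}$ and the acceptance coin succeeds.

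Let $Z_{ii}$ be an independent Bernoulli variable with mean $\bar\delta$. Then $EZ_{ij}=\mathcal F_{ij}$. Conditioning on $\mathcal N_j^{\rm inf}$ or on $\mathcal N_i^{\rm sus}$ gives $EZ_{ij}Z_{i'j}=B_{ii'|j}$ and $EZ_{ij}Z_{ij'}=B_{i|jj'}$ for distinct indices.

Given the state $x$, put $V_i=\sum_{j\ne i}Z_{ij}x_j$ and $U_i=Z_{ii}x_i+V_i$. Consider the update
$$x_i'=Z_{ii}x_i+(1-\hat Z_ix_i)1_{V_i\ge1}.$$
The choice $\hat Z_i=1$ gives the process $X$. The choice $\hat Z_i=Z_{ii}$ gives an auxiliary process $Y$, for which $x_i'=1_{U_i\ge1}$. The process $Y$ dominates $X$. It is also additive: started from a union of sets, it is the union of the processes started from those sets. Proposition 4.2 and Lemma 4.3 below apply to both processes.

Let $D_i=U_i-x_i'$, and put
$$D_i'=\hat Z_ix_iV_i+\binom{V_i}2,\qquad D_i''=x_i\binom{V_i}2+\binom{V_i}3 .$$
Checking the cases $\hat Z_ix_i=0$ and $\hat Z_ix_i=1$ shows that $0\le D_i\le U_i$ and $0\le D_i'-D_i\le D_i''$. For a set $I$ of $k$ nodes, the Bonferroni inequalities for $\prod_{i\in I}(U_i-D_i)$ therefore give
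$$H_0-H_1\le Ex_I'\le\min\{H_0,\ H_0-H_1+H_2\},\tag{4.4}$$
where
$$H_0=EU_I,\qquad H_1=\sum_{i\in I}ED_i'U_{I\setminus i},\qquad H_2=\sum_{i\in I}ED_i''U_{I\setminus i}+\sum_{\{i,i'\}\subset I}ED_i'D_{i'}'U_{I\setminus\{i,i'\}}.$$

We expand these products into diagrams. A *diagram* is a set of arrows $(i,j)$, each from a parent $j$ to a child $i$, whose set of children is $I$. An arrow $(i,i)$ is a *loop*. A diagram has *type* $(q,b)$ if it has $k+q$ arrows and $k+q-b$ distinct parents.

Each diagram of type $(q,b)$ with parent set $J$ contributes one multiple of $x_J$ to $H_q$. Its coefficient is nonnegative and at most the probability that $Z_{ij}=1$ on all its non-loop arrows. Collecting terms, we write
$$H_q=\sum_b\sum_JK_{qb}(I,J)x_J .$$
Groups of arrows with no common child and no common parent are independent. Hence the terms of type $(0,0)$ sum to $\sum_J\mathcal F_{i_1j_1}\cdots\mathcal F_{i_kj_k}x_J$, taken over tuples $J$ of distinct nodes. For the process $X$, we also have
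$$\Gamma_{ii'}=\sum_jK_{01}(\{i,i'\},\{j\})v_j,\qquad\Omega_{jj'}=\sum_iw_iK_{10}(\{i\},\{j,j'\}).\tag{4.5}$$

**Proposition 4.2.** *If $q+b\ge1$, then, with $|I|=k$,*
$$\sum_JK_{qb}(I,J)e_J\le C\mu\eta^{q+b-1}\tau_Ie_I,\qquad\sum_Ie_IK_{qb}(I,J)\le C\mu\eta^{q+b-1}\tau_Je_J .$$
*Moreover, $\sum_JK_{20}(\{i\},J)e_J\le C\mu\tau_i^2e_i$.*

*Proof.* Regard children and parents as different vertices, even when they carry the same node label. Since $q+b\ge1$, the diagram has a non-loop arrow.

Take a union bound over which endpoint proposes each non-loop arrow. An activated node chooses $d$ prescribed nodes with probability at most $\bar m^d$. For each choice of proposers, the probability is thus at most a product with one factor $\beta\bar m$ per non-loop arrow and one factor $a_u$ per proposing vertex $u$.

List these arrows in any order. The first arrow proposed by a given vertex costs at most $C\mu e_ie_j$. A later arrow proposed by $u$, with other endpoint $u'$, costs
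$$\beta\bar m\le2\tau/\sqrt n\le2\tau_ue_{u'}.$$
The probability is therefore at most $C\mu\prod_ue_u\tau_u^{d_u-1}$, where the product runs over the vertices with $d_u\ge1$ non-loop arrows.

Now merge the two endpoints of each loop into one *unit*, and let every other vertex be a unit by itself. Let $y_u$ be the sum of $\text{degree}-1$ over the vertices of the unit $u$, with loops counted in the degree. Then $\sum_uy_u=q+b$. The coefficient of the diagram, multiplied by $e_Ie_J$, is at most
$$C\mu\prod_{\text{units }u}e_u^2\tau_u^{y_u}.$$

There are boundedly many shapes of diagrams. Fix a shape and the set $I$. The units containing a child contribute $e_I^2$ times powers of numbers $\tau_i\le\tau_I\le\eta$. Summing over the label of any other unit gives at most $C$ if $y_u=0$, and at most $C\tau\eta^{y_u-1}$ otherwise. Since $\tau\le\tau_I$, the first inequality follows. Exchanging children and parents gives the second. For the last inequality, the unit containing $i$ has $y_u=2$. ∎

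### 4.3. Polynomial test functions

For a tensor $f$, write $f[x]=\sum_If(I)x_I$, where the sum is over tuples of distinct nodes. With the same convention for $k$-tuples $I=(i_1,\dots,i_k)$, define
$$W_k=\sum_Iw_Ix_I,\qquad S_k=\sum_I\tau_{i_1}w_Ix_I,\qquad\bar S_k=S_1+\dots+S_k,\qquad W=W_1 .$$
Here $\bar S_0=0$. Separating the tuples with a repeated index in $W^k$ gives the second of the inequalities
$$\tau W_k\le S_k\le\eta W_k,\qquad0\le W^k-W_k\le C\bar S_{k-1}.\tag{4.6}$$

**Lemma 4.3.** *Let $f$ have order $k$ and satisfy $|f(I)|\le e_I$. Then*
$$Ef[x']=(\mathcal Gf)[x]+f_+[x]-f_-[x]+O(\mu\eta\bar S_{k+2}).\tag{4.7}$$
*Here $f_+$ and $f_-$ collect the diagrams of types $(0,1)$ and $(1,0)$. They have orders $k-1$ and $k+1$, vanish on tuples with repetitions, and satisfy $|f_\pm(J)|\le C\mu\tau_Je_J$. If $k=1$, then $f_+=0$. If $f\ge0$, then also*
$$Ef[x']\le(\mathcal Gf)[x]+C\mu\bar S_{k-1}.\tag{4.8}$$

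*Proof.* Sum (4.4) against $f$ and apply the second inequality of Proposition 4.2. It remains to compare the terms of type $(0,0)$ with $(\mathcal Gf)[x]$, which also includes tuples with a repeated child. These extra terms are nonnegative if $f\ge0$. In general they are $O(\mu\eta S_k)$, because for $j\ne j'$,
$$\sum_ie_i^2\mathcal F_{ij}\mathcal F_{ij'}\le C\mu e_je_{j'}\Big(e_j^2+e_{j'}^2+\sum_ie_i^4\Big)\le C\mu\eta(\tau_j+\tau_{j'})e_je_{j'}.\qquad∎$$

**Lemma 4.4.** *The entries of $\Gamma$ and $\Omega$ at $I=(i,j)$ are at most $C\mu\tau_Ie_I$. Moreover, $\sigma\asymp\omega\asymp\epsilon\asymp\mu\tau$ and $\langle\Omega,\Gamma\rangle\ge c\mu^2\xi$. For all $s>\rho^2$,*
$$\mathcal E(s)=\frac{2\epsilon^2}{s-\rho^2}+O(\mu\xi).\tag{4.9}$$

*Proof.* The upper bounds follow from (4.5) and Proposition 4.2.

The inequalities $\Gamma_{ij}\ge\bar\delta v_iA_{ji}$ and $\Omega_{ij}\ge w_iA_{ij}$ give
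$$\sigma,\omega\ge c\mu\sum_ie_i^3,\qquad\langle\Omega,\Gamma\rangle\ge\bar\delta\sum_iw_iv_i(A^2)_{ii}\ge c\mu^2\sum_ie_i^4\ge c\mu^2\Big(\sum_ie_i^3\Big)^2 .$$
Since $\xi\le C(\sum_ie_i^4+\tau^2)$, this proves the lower bounds when $m=1$.

If $m\ge2$, then $m'\ge\bar m/2$. Considering two proposals by the same node gives $B_{ii'|j}\ge c\beta^2\bar m^2a_j$ and $B_{i|jj'}\ge c\beta^2\bar m^2a_i$. Every off-diagonal entry of $\Gamma$ and $\Omega$ is then at least $c\mu\beta mn^{-3/2}$. Hence $\sigma,\omega\ge c\mu\beta m/\sqrt n$ and $\langle\Omega,\Gamma\rangle\ge c\mu^2\beta^2m^2/n$, which completes the lower bounds.

Finally, (4.2) gives $\rho^{-2t}\langle\mathcal G^t\Omega,\Gamma\rangle=\sigma\omega+O(\exp(-c\mu t)\mu^2\xi)$. Summing over $t$ proves (4.9). ∎

Rescaling $(v,w)$ by a factor of order one, we assume from now on that $\sigma=\omega=2\epsilon$.

## 5. Below the threshold

In this section $\rho<1$, so $\mu<\delta$. Put
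$$L=\frac{\mu\tau}{1-\rho},\qquad\ell_I=L+\frac{\mu\tau_I}\delta,\qquad\ell=L+\frac{\mu\eta}\delta,\qquad\mathcal M=\mu\tau L+\frac{\mu^2\xi}\delta,\qquad s_0=\frac{\rho(1+\rho)}2 .$$
Note that $\ell,\eta\le C\zeta$.

**Lemma 5.1.** *Let $k\in\{2,3\}$, $s\ge s_0$, and $0\le f(I)\le\mu\tau_Ie_I$. Then*
$$\sum_{t\ge0}s^{-t-1}\mathcal G^tf(I)\le C\ell_Ie_I,\tag{5.1}$$
*and the same holds with $\mathcal F^{\otimes k}$ in place of $\mathcal G$. Moreover, $c\mathcal M\le\mathcal E(\rho)\le\mathcal E(s_0)\le C\mathcal M$.*

*Proof.* We have $s_0-\rho^2=\rho(1-\rho)/2$ and $s_0-\rho\bar\delta\ge\rho\delta/2$. Summing (4.3) therefore gives (5.1). Consequently,
$$\mathcal E(s_0)\le C\mu\sum_{I=(i,j)}\ell_I\tau_Ie_I^2\le C\mathcal M.\tag{5.2}$$

Next, $\Psi_\rho\ge\Omega/(\rho-\bar\delta^2)\ge\Omega/(2\delta)$, so $\mathcal E(\rho)\ge c\mu^2\xi/\delta$ by Lemma 4.4. If $\mu\le\delta/2$, then $\mu\tau L\le C\mu^2\xi/\delta$, and we are done. If $\mu>\delta/2$, then (4.9) gives $\mu\tau L\le C(\mathcal E(\rho)+\mu\xi)\le C\mathcal E(\rho)$. ∎

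*Proof of Theorem 3.3(ii).* Put $\Delta=\rho-\alpha$. We first assume that
$$\alpha\ge s_0,\quad\text{that is,}\quad\Delta\le\rho(1-\rho)/2 .\tag{5.3}$$
Step 4 removes this assumption.

Let $\nu$ be a nonnegative left eigenvector, with eigenvalue $\alpha$, of $Q$ on the nonzero states. Normalize it by $\nu(W)=1$. Put $P_k(I)=\nu(x_I)$ for tuples of distinct nodes and $P_k(I)=0$ for other tuples. Let $N_k=\max_IP_k(I)/e_I$.

By (4.4),
$$\alpha P_1=\mathcal FP_1-G,\qquad 0\le G_i\le\sum_JK_{10}(\{i\},J)\nu(x_J).$$
Multiplication by $w^\top$ gives $\Delta=w^\top G$. Using both sides of (4.4), together with (4.5) and the last part of Proposition 4.2, we obtain
$$0\le\tfrac12\langle\Omega,P_2\rangle-\Delta\le C\mu\xi N_3.\tag{5.4}$$

*Step 1: bounds on $N_k$.* By (5.4), $\Delta\le C\mu\eta\,\nu(W_2)$. By (4.8), $(\alpha-\rho^2)\nu(W_2)\le C\mu\eta$. Hence $\Delta\le C\mu^2\eta^2/(1-\rho)$. Multiplying by (5.3) shows that $\Delta\le C\mu\eta\le\mu/2$. Since
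$$(\mu-\Delta)P_1\le AP_1\le C\mu e,$$
we conclude that $N_1\le C$.

For $k=2,3$, inequality (4.4) and Proposition 4.2 give
$$\alpha P_k(I)\le\mathcal F^{\otimes k}P_k(I)+C\mu\tau_Ie_I\sum_{b=1}^{k-1}\eta^{b-1}N_{k-b}.$$
We may iterate this inequality because $\alpha>\rho^k$. By (5.1),
$$N_2\le C\ell,\qquad N_3\le C\ell\zeta .$$
It follows that $G_i\le C\mu\tau_ie_i\ell$ and
$$\Delta\le C\mu\tau\ell.\tag{5.5}$$

*Step 2: the first moments.* The vector $u=P_1-\rho^{-1}\mathcal FP_1=(\Delta P_1-G)/\rho$ satisfies $w^\top u=0$ and $|u|\le C\mu\eta\ell e$. Since $P_1-v=\sum_{t\ge0}\rho^{-t}\mathcal F^tu$, Lemma 4.1 gives $|P_1-v|\le C\eta\ell e$.

*Step 3: the second moments.* Let $\mathcal R=\rho P_2-\mathcal FP_2\mathcal F^\top-\Gamma$. Off the diagonal, (4.4) shows that $\mathcal R$ consists of three terms:

- the term $\Delta P_2$;
- the term $\sum_jK_{01}(I,\{j\})(P_1(j)-v_j)$;
- a loss bounded by the diagrams of types $(1,0)$ and $(1,1)$.

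Therefore
$$|\mathcal R(I)|\le C\mu\tau_Ie_I(\ell^2+\eta\ell+N_3+\eta N_2)\le C\zeta^2\mu\tau_Ie_I .$$
On the diagonal, $|\mathcal R(i,i)|=(\mathcal FP_2\mathcal F^\top)_{ii}\le C\mu\ell e_i^2$, because $P_2(i,i)=0$.

By (5.1), $\Psi_\rho(I)\le C\ell_Ie_I$. Using the sum in (5.2) and $e_i^4\le\eta\tau_ie_i^2$, we get $|\langle\Psi_\rho,\mathcal R\rangle|\le C\zeta^2\mathcal M$. The equation defining $\Psi_\rho$ now yields
$$\tfrac12\langle\Omega,P_2\rangle=\tfrac12\langle\Psi_\rho,\Gamma+\mathcal R\rangle=\mathcal E(\rho)+O(\zeta^2\mathcal M).$$
Since $\mu\xi\ell\le C\eta\mathcal M$, the error in (5.4) is also $O(\zeta^2\mathcal M)$. As $\mathcal M\asymp\mathcal E(\rho)$, the claim holds under (5.3).

*Step 4: removal of (5.3).* Let the infection rate vary over $(0,\beta]$, with the other parameters fixed. On this interval, $\rho$ and $\zeta$ never exceed their original values. Condition (5.3) holds near zero, since $\Delta\le\mu\to0$ there.

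Wherever (5.3) holds, (5.5) improves it to
$$\Delta\le CL\ell(1-\rho)\le\rho(1-\rho)/4,$$
provided that the constant $c$ in the theorem is small. The continuous function $\Delta/(\rho(1-\rho))$ thus takes no value in $(1/4,1/2]$. Hence (5.3) holds on the whole interval. ∎

## 6. The critical window

In this section $\theta$ is bounded, and constants may depend on its bound. Thus $1-\rho=\epsilon\theta+O(\epsilon^2)$. We observe the process after
$$T=\lceil\sqrt\eta/\epsilon\rceil$$
steps and put $h=T\epsilon$. Since $\epsilon\le C\eta$, we have $h\asymp\sqrt\eta$.

Let $\vartheta=1$ for the process $X$. For $Y$, the diagrams of type $(1,0)$ in (4.5) that contain a loop gain a factor $\bar\delta$. This replaces $\omega$ by $\vartheta\omega$ for some $\vartheta\in[\kappa,1]$. In both cases, put
$$\mathcal Lg=zg''-(\theta z+\vartheta z^2)g' .$$

**Lemma 6.1.** *Fix $R>0$ and a function $g\in C^4[0,\infty)$ with bounded fourth derivative. For either process, and uniformly over states with $z=W(x)\le R$,*
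$$Q^T(g\circ W)(x)=g(z)+h\mathcal Lg(z)+O(\eta z).$$
*The implied constant may depend on $R$ and $g$.*

*Proof.* We write $X_t$ for either process.

*Step 1: moment bounds.* By (4.8) and $\sum_i\tau_iw_iA_{ij}\le C\mu\tau w_j$,
$$QW_k\le\rho^kW_k+C\mu\bar S_{k-1},\qquad QS_k\le\rho^{k-1}\bar\delta S_k+C\mu\tau W_k+C\mu\bar S_{k-1}.$$
For small $\tau$ we have $\rho^{k-1}\bar\delta\le1-\mu/2$, $\mu\tau T\le C$, and $\rho^{kt}\le C$ for $t\le T$. We iterate the first inequality and sum the second over time. Induction on $k$ gives
$$\max_{t\le T}EW_k(X_t)\le Cz,\qquad\mu\sum_{t<T}ES_k(X_t)\le Cz.\tag{6.1}$$

*Step 2: correctors.* Apply (4.7) to $f=w^{\otimes k}$, for which $\mathcal Gf=\rho^kf$. We claim that
$$f_+[v]=k(k-1)\epsilon(1+O(\eta)),\qquad f_-[v]=k\vartheta\epsilon(1+O(\eta)).\tag{6.2}$$
Indeed, a diagram of type $(0,1)$ consists of one parent with two children and $k-2$ isolated arrows. The first part has total weight $\binom k2\sigma$. Each isolated arrow has total weight $w^\top\mathcal Fv=\rho$, less at most $\rho w_lv_l=O(\eta^2)$ for each child or parent $l$ already used. Likewise, a diagram of type $(1,0)$ consists of one child with two parents, of total weight $k\vartheta\omega/2$, and $k-1$ isolated arrows. This proves (6.2).

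Let $r$ be the order of $f_\pm$, and define
$$u_\pm=\sum_{t\ge0}\big(\rho^{-rt}\mathcal G^tf_\pm-f_\pm[v]\,w^{\otimes r}\big),$$
with $u_+=0$ if $k=1$. By (4.2), $|u_\pm(J)|\le C\eta e_J$. Also,
$$\mathcal Gu_\pm=\rho^r\big(u_\pm-f_\pm+f_\pm[v]\,w^{\otimes r}\big).$$
Apply Lemma 4.3 to $u_\pm/(C\eta)$. With (4.6) and $\rho^r-1=O(\mu\tau)$, this gives
$$Eu_\pm[x']-u_\pm[x]=-f_\pm[x]+f_\pm[v]W^r+O(\eta\mu\bar S_{r+2}).$$
Hence $F_k=W_k+u_+[\cdot]-u_-[\cdot]$ satisfies
$$QF_k-F_k=\epsilon(\mathcal Lp_k)(W)+O(\eta\mu\bar S_{k+3}),\qquad|F_k-W^k|\le C\eta\sum_{r=1}^{k+1}W_r,$$
where $p_k$ is the monomial of degree $k$.

*Step 3: summation.* Summing over time and using (6.1), we obtain for $t\le T$
$$EW(X_t)^k=z^k+\epsilon\sum_{t'<t}E(\mathcal Lp_k)(W(X_{t'}))+O(\eta z).$$
The polynomial $\mathcal Lp_k$ has no constant term. Hence (6.1) shows that $EW(X_t)^k=z^k+O(hz)$ for each fixed $k$. Substituting this estimate back and using $h^2=O(\eta)$ proves the lemma for polynomials of bounded degree with bounded coefficients.

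In particular, $E(W(X_T)-z)^4=O(\eta z)$. The general case follows from the third-order Taylor expansion of $g$ at $z$. ∎

**Proposition 6.2.** *If $\tau\to0$ and $\theta\to\theta_0\in\mathbb R$, then $(1-\alpha)/\epsilon\to\Lambda(\theta_0)$.*

*Proof.* We use the Collatz–Wielandt inequalities for functions $F\ge0$ that vanish at the zero state. If $F\not\equiv0$ and $Q^TF\ge yF$, then $\alpha^T\ge y$. If $F>0$ on all nonzero states and $Q^TF\le yF$, then $\alpha^T\le y$.

For $X$, Lemma 6.1 holds with $\mathcal L_{\theta_0}$ in place of $\mathcal L$ and with error $o(h)z$. Below, $g=g_\lambda$ is the function of Lemma 3.1 for $\theta_0$.

*Lower bound on $\alpha$.* Take $\lambda'>\lambda>\Lambda(\theta_0)$, and let $z_0$ be the first positive zero of $g$. Then $g'(z_0)<0$. For small $\gamma>0$, the function $\varphi=g+\gamma g^2$ satisfies
$$\mathcal L_{\theta_0}\varphi+\lambda'\varphi=(\lambda'-\lambda)g+\gamma(\lambda'-2\lambda)g^2+2\gamma zg'^2\ge c'z\quad\text{on }[0,z_0]$$
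for some $c'>0$. Extend $\varphi$ beyond $z_0$ so that it is smooth, nonpositive there, and compactly supported.

Let $F=\max(\varphi,0)\circ W$. This function is eventually positive at states with one infected node. By Lemma 6.1, eventually $Q^TF\ge(1-\lambda'h)F$ wherever $F>0$, and the inequality is trivial elsewhere. Thus $\alpha^T\ge1-\lambda'h$, and so $\limsup(1-\alpha)/\epsilon\le\lambda'$.

*Upper bound on $\alpha$.* Since $\alpha\le1$, we may suppose that $\Lambda(\theta_0)>0$. Take $0<\lambda'<\lambda<\Lambda(\theta_0)$, so that $g>0$ on $(0,\infty)$.

We first treat large states. Choose $R_1\ge1$ with $\theta_0+\kappa R_1>\lambda'$. Lemma 6.1, applied to $Y$ and the identity function, shows that eventually $EW(Y_T)\le(1-\lambda'h)W(x)$ whenever $W(x)\in[R_1,3R_1]$. Since $\max_iw_i\to0$, every infected set with $W\ge R_1$ can be partitioned into such sets. Additivity and domination then give
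$$EW(X_T)\le(1-\lambda'h)W(x)\qquad\text{whenever }W(x)\ge R_1.\tag{6.3}$$

Next, let $\varphi=g+\gamma z^2$. For small $\gamma>0$ and all $z\ge0$,
$$\mathcal L_{\theta_0}\varphi+\lambda'\varphi=-(\lambda-\lambda')g+\gamma\big(2z+(\lambda'-2\theta_0)z^2-2z^3\big)\le-\tfrac12(\lambda-\lambda')g.\tag{6.4}$$
Choose $M>\sup_{0<z\le R_1}\varphi(z)/z$, and put $F=\min\{\varphi(W),MW\}$. Consider a nonzero state.

- If $F=MW$ at this state, then $W>R_1$, and (6.3) gives $Q^TF\le(1-\lambda'h)F$.
- Otherwise $W\le M/\gamma$. Multiply $g$ by a smooth nonnegative cutoff equal to one on $[0,M/\gamma+1]$, and add $\gamma z^2$. The result dominates $\min\{\varphi(z),Mz\}$, equals $\varphi$ on that interval, and has bounded fourth derivative. Since $g(z)/z$ is bounded below on the interval, Lemma 6.1 and (6.4) eventually give $Q^TF\le(1-\lambda'h)F$.

Hence $1-T(1-\alpha)\le\alpha^T\le1-\lambda'h$, that is, $1-\alpha\ge\lambda'\epsilon$. Letting $\lambda'\to\Lambda(\theta_0)$ in both bounds completes the proof. ∎

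We can now finish the proof of the main theorem.

*Proof of Theorem 3.3(i) and (iii).* Part (iii) follows from Proposition 6.2 and the continuity of $\Lambda$, by passing to subsequences.

For (i), note that $\rho\ge1$ implies $\mu\ge\delta$. Assumption 3.2 and Lemma 4.4 therefore bound $\theta$ from below. It suffices to treat subsequences on which $\theta$ is bounded or tends to $+\infty$.

If $\theta$ is bounded, then (iii) gives $\rho-\alpha=\epsilon(\Lambda(\theta)-\theta+o(1))$. By (4.9),
$$\mathcal E(s_\star)=\epsilon(\Lambda(\theta)-\theta)+O(\eta\epsilon).$$
The ratio of these quantities tends to one, because $\Lambda(\theta)-\theta$ is bounded away from zero.

If $\theta\to\infty$, then $L\asymp1/\theta\to0$, so $\zeta\to0$. Part (ii) gives $\rho-\alpha\sim\mathcal E(\rho)$. By Lemma 3.1(c), $0\le s_\star-\rho\le CL^2(1-\rho)$. The function $\mathcal E$ is positive, decreasing, and convex, so Lemma 5.1 gives
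$$0\le\mathcal E(\rho)-\mathcal E(s_\star)\le(s_\star-\rho)\frac{\mathcal E(s_0)}{\rho-s_0}\le CL^2\mathcal E(\rho).\tag{6.5}$$
This proves (i). ∎

## 7. Examples

In this section, we specialize the theorem to three situations. Assumption 3.2 remains in force.

**Corollary 7.1.** *Suppose that $\beta m$, $\sqrt n\|a\|_\infty/\|a\|_2$, and $\delta/(1-\rho)$ are bounded, with $\rho<1$. Then, as $n\to\infty$,*
$$\alpha=\rho-\mathcal E(\rho)+O(n^{-2})=\rho-\mathcal E(s_\star)+O(n^{-2}).$$

*Proof.* Here $\zeta=O(n^{-1/2})$ and $\mathcal M=O(1/n)$. Apply Theorem 3.3(ii), Lemma 5.1, and (6.5). ∎

For identical nodes, no matrix equation is needed.

**Corollary 7.2.** *Suppose that all nodes have the same parameters $a,\chi,\pi$, and that $n\to\infty$ with $m=o(\sqrt n)$. Then $\rho-\alpha\sim\epsilon(\Lambda(\theta)-\theta)$, where*
$$\epsilon^2\sim\frac1{4n}\Big[2\bar\delta\mu+\mu^2+\beta^2m\chi a(m-1-m\chi a)\Big]\Big[2\mu+\mu^2+\beta^2\pi^2ma(m-1-ma)\Big].$$

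*Proof.* The matrices $\Gamma$ and $\Omega$ are multiples of $\mathbf 1\mathbf 1^\top-\mathrm{Id}$. On the orthogonal complement of $\mathbf 1$, the matrix $\mathcal F$ has eigenvalue $\rho'=\bar\delta-\mu/(n-1)$, and $|\rho'|\le\rho$. Hence
$$\mathcal E(s)=2\epsilon^2\Big[\frac1{s-\rho^2}+\frac1{(n-1)(s-\rho'^2)}\Big]=\frac{2\epsilon^2}{s-\rho^2}\big(1+O(1/n)\big).$$
Theorem 3.3(i) gives the first claim. Substituting $v=w=n^{-1/2}\mathbf 1$ in the definitions gives the second, with relative error $O(\bar m)$. ∎

The last corollary shows how heterogeneity acts at the threshold.

**Corollary 7.3.** *If $\rho=1$ and $\tau\to0$, then $1-\alpha\sim\Lambda(0)\epsilon\asymp\delta\tau$. In particular, let $m$ be fixed, and let $a_i$ be proportional to $i^{-1/(\gamma-1)}$, which corresponds to a power law with fixed exponent $\gamma\ge3$. Then, at $\rho=1$ and with constants depending also on $\gamma$ and $m$,*
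$$\frac{1-\alpha}\delta\asymp\begin{cases}n^{-1/2},&\gamma>4,\\ n^{-1/2}\log n,&\gamma=4,\\ n^{-3(\gamma-3)/(2(\gamma-1))},&3<\gamma<4,\\(\log n)^{-3/2},&\gamma=3.\end{cases}$$

*Proof.* At $\rho=1$ we have $\theta=0$ and $\mu=\delta$. Apply Theorem 3.3(iii) and Lemma 4.4, and evaluate $\|a\|_3^3/\|a\|_2^3$. ∎

## 8. Conclusion

In this paper, we have identified the leading-order gap between the decay rate of the activity-driven A-SIS model and its mean-field bound, under Assumption 3.2 and as $\tau\to0$. Below the threshold, the gap comes from infected pairs and is given by a linear matrix equation. In the critical window, it is given by the universal function $\Lambda$. Its scale there, $\mu\tau$, grows with $\beta$ and $m$, in line with the discrepancies reported in the simulations of [5].

We have not obtained a convergence rate inside the window or computed the constants in Theorem 3.3(ii). The theorem also excludes models far above the threshold and models in which $\tau$ does not vanish, such as those where a few nodes carry a fixed share of $\sum_ia_i^2$.

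## Appendix A. Proof of Lemma 4.1

Put $\mu_0=\beta\bar m\sqrt n\|a\|_2$. For $i\ne j$, the entry $A_{ij}$ lies between $\beta\max(\phi_j,\psi_{ij})$ and $\beta(\phi_j+\psi_{ij})$. Hence
$$A_{ij}\asymp\mu_0(\hat a_i+\hat a_j)/\sqrt n\le\mu_0e_ie_j .$$
Both $n^{-1/2}\sum_{j\ne i}e_j$ and $\sum_{j\ne i}\hat a_je_j$ are of order one. Thus $Ae\asymp\mu_0e$ entrywise, which gives $\mu\asymp\mu_0$.

The eigenvalue equation gives $v_i\asymp n^{-1/2}\sum_j(\hat a_i+\hat a_j)v_j$, where the added term $j=i$ is at most $2v_i$. That is,
$$v_i\asymp\hat a_iy_1+n^{-1/2}y_2,\qquad y_1=n^{-1/2}\sum_jv_j,\qquad y_2=\sum_j\hat a_jv_j .$$
Substituting this into $y_1$ and $y_2$ gives $y_1\ge cy_2$ and $y_2\ge cy_1$. So $v\asymp e$ after scaling, and the same argument applies to $w$. This is compatible with $w^\top v=1$ by (4.1).

Let $\mathcal K=A/\mu$. For all $i,j$,
$$(\mathcal K^2)_{ij}\ge\frac cn\sum_{l\ne i,j}(\hat a_i\hat a_j+\hat a_l^2)\ge c(\hat a_i\hat a_j+1/n).$$
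This proves the bound on $(A^2)_{ii}$ and shows that $\mathcal K+\mathcal K^2\ge c\,vw^\top$.

Write $M=\mathcal F/\rho=(1-q)\mathrm{Id}+q\mathcal K$, where $q=\mu/\rho\asymp\mu$ and $1-q\ge\kappa/2$. For $t_0=\lceil2/q\rceil$, the coefficients of $\mathcal K$ and $\mathcal K^2$ in the binomial expansion of $M^{t_0}$ are bounded below. Hence $M^{t_0}\ge c\,vw^\top$. Doeblin's contraction for the stochastic matrix $(M_{ij}v_j/v_i)$ then gives
$$|(M^t-vw^\top)u|\le C\exp(-c\mu t)\,v\qquad\text{whenever }|u|\le v .$$
The $j$th column of $\mathcal K$ is at most $Cw_jv$, and $w^\top\mathcal K=w^\top$. Both bounds on $\mathcal F^t$ now follow from the identity
$$M^t=(1-q)^t\mathrm{Id}+\sum_{r<t}q(1-q)^rM^{t-1-r}\mathcal K.\qquad∎$$

## Appendix B. Proof of Lemma 3.1

The origin is the only finite singular point of $\mathcal L_\theta g=-\lambda g$. It is regular with exponents 0 and 1, so $g_\lambda$ exists and is entire. Note that $(\varpi g')'=\varpi z^{-1}\mathcal L_\theta g$.

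Suppose that $\varphi$ is smooth on $[0,\infty)$ and positive on $(0,\infty)$, with $\varphi(0)=0$, $\varphi'(0)>0$, and $\mathcal L_\theta\varphi\le-\lambda\varphi$. For every admissible $u$, integration by parts gives
$$0\le\int\varpi\Big(u'-\frac{u\varphi'}\varphi\Big)^2\le\int\varpi u'^2-\lambda\int\frac{\varpi u^2}z .$$
Thus $\lambda\le\Lambda(\theta)$. Conversely, if $g_\lambda$ has a first positive zero $z_0$, then $g_\lambda1_{[0,z_0]}$ has Rayleigh quotient $\lambda$, so $\lambda\ge\Lambda(\theta)$. These two facts prove (a).

For lower bounds, take $\varphi=z/(1+z/y)$ with $y>0$, and put $r=1/(1+z/y)\in(0,1]$. Then
$$-\frac{\mathcal L_\theta\varphi}\varphi=\frac{2r^2}y+\theta r+y(1-r)\ge y-\frac{y(y-\theta)^2}8 .$$
If $y>\max(\theta,0)$, the minimum of the middle expression over $r\in[0,1]$ exceeds $\theta$, so $\Lambda(\theta)>\theta$. The choice $y=\sqrt{8/3}$ gives $\Lambda(0)>1.08$. The choice $y=\theta+4/\theta$ gives the lower bound in (c).

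For upper bounds, polynomials vanishing at zero may be used as trial functions, by truncation. The moments $m_k=\int z^k\varpi$ satisfy $km_{k-1}=\theta m_k+m_{k+1}$ for $k\ge1$. For $\theta>0$, the trial function $z$ gives
$$\Lambda(\theta)\le m_0/m_1=\theta+m_2/m_1\le\theta+2/\theta .$$
At $\theta=0$ we have $m_0=m_2=\sqrt{\pi/2}$, $m_1=1$, and $m_3=2$. The trial function $z-z^2/5$ gives
$$\Lambda(0)\le\frac{1.16\,m_0-0.8}{1.08-0.4\,m_0}<1.13 .$$

Finally, the substitution $u=f/\sqrt\varpi$ turns the Rayleigh quotient into
$$R_\theta(f)=\frac{\int f'^2+\big((\theta+z)^2/4-1/2\big)f^2}{\int f^2/z}.$$
For bounded $\theta$, we have $1+z\le(\theta+z)^2/4-1/2+C/z$. Hence $R_{\theta'}\le R_\theta+C|\theta-\theta'|(R_\theta+1)$ for bounded $\theta$ and $\theta'$. Taking infima proves that $\Lambda$ is continuous. ∎
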